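# SYMMETRIZED PHASE RETRIEVAL: CONFINEMENT OF SPURIOUS MINIMA FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each phase-retrieval sample is paired with its reflection across the teacher axis, every spurious local minimum is orthogonal to the teacher. The existing proof has two stages: it shows along a path to the teacher that a local minimum with nonzero overlap has zero loss, and then it classifies the zero-loss points. Here we replace both stages by one inequality. The loss is a quadratic polynomial in two squared scale factors, and a local minimum forces this polynomial to be nonnegative even where a squared factor is negative. This is possible only if the student lies on the teacher axis. The proof needs no path, no boundary case and no classification of zero-loss points. It gives the full theorem under the sharp condition of $N-1$ samples in dimension $N$, and the method extends to noisy labels.

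## 1 INTRODUCTION

Locating the local minima of a non-convex loss is a basic step in understanding where gradient descent can fail. For Gaussian phase retrieval in dimension $N$, spurious minima are absent with high probability given order $N\log^3 N$ samples (Sun et al., 2018), and order $N\log N$ suffices in the real case (Cai et al., 2022). With a number of samples proportional to $N$, such minima can persist and trap the dynamics (Sarao Mannelli et al., 2020; Maillard et al., 2026).

Anonymous (2026), henceforth the source paper, introduced a symmetrized model in which these minima can be located exactly. Its one formally stated theorem, Proposition 1, says that with at least $N$ samples all spurious minima almost surely have zero overlap with the teacher. The proof in its Appendix A is the only earlier proof we know of.

We take two ingredients from that proof: the loss is quadratic in squared amplitudes, and a local minimum of a quadratic polynomial is global. Passing to squared variables is also a standard device in optimization (Ahmadi & Zhang, 2020; Li et al., 2021; Levin et al., 2024). Similar reasoning with quadratic invariants is used in physics to decide which minima of a quartic potential can coexist (Ferreira et al., 2004; Ivanov, 2008). No result from these works is assumed below.

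The contributions of this note are:

- We prove the confinement theorem in one paragraph (Appendix A). The new step is to evaluate the quadratic polynomial at a *negative* squared amplitude, which corresponds to no real student.
- We record that $N-1$ samples are necessary and sufficient, and that all other stationary points with nonzero overlap are strict saddles.
- We extend confinement to multiplicative label noise, where zero-loss points need not exist.

## 2 MODEL SETUP

Fix a teacher $\boldsymbol w^\star\in\mathbb R^N$ with $\|\boldsymbol w^\star\|^2=N$, and draw $M\ge1$ independent samples $\boldsymbol x_\mu\sim\mathcal N(\boldsymbol 0,I_N)$. With the reflection $S\boldsymbol x=\frac2N(\boldsymbol x\cdot\boldsymbol w^\star)\boldsymbol w^\star-\boldsymbol x$, the symmetrized loss is

$$
L(\boldsymbol w)=\frac1{2MN^2}\sum_{\mu=1}^M\Big[\big((\boldsymbol x_\mu\cdot\boldsymbol w)^2-(\boldsymbol x_\mu\cdot\boldsymbol w^\star)^2\big)^2+\big((S\boldsymbol x_\mu\cdot\boldsymbol w)^2-(S\boldsymbol x_\mu\cdot\boldsymbol w^\star)^2\big)^2\Big].\tag{1}
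$$

We describe a student by its overlap $R$ and its transverse part $\boldsymbol v\perp\boldsymbol w^\star$, and write

$$
\boldsymbol w=R\,\boldsymbol w^\star+\boldsymbol v,\qquad Z_\mu=\frac{\boldsymbol x_\mu\cdot\boldsymbol w^\star}{\sqrt N},\qquad h_\mu=\frac{\boldsymbol x_\mu\cdot\boldsymbol v}{\sqrt N}.\tag{2}
$$

The transverse norm of the source paper is $s=\|\boldsymbol v\|/\sqrt N$. Brackets $\langle\cdot\rangle$ denote the average over $\mu$.

The only property of the data that we use is

$$
Z_\mu\ne0\ \text{ for all }\mu,\qquad \operatorname{span}(\boldsymbol w^\star,\boldsymbol x_1,\dots,\boldsymbol x_M)=\mathbb R^N.\tag{3}
$$

It holds almost surely when $M\ge N-1$, because each successive Gaussian sample almost surely avoids any given proper subspace.

## 3 RESULTS

### 3.1 CONFINEMENT OF SPURIOUS MINIMA

**Proposition 1 (Confinement; Anonymous, 2026, for $M\ge N$).** *Assume (3), which holds almost surely if $M\ge N-1$. Then the local minima of $L$ with $R\neq0$ are exactly $\pm\boldsymbol w^\star$. Every other local minimum therefore has $R=0$.*

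The complete proof is in Appendix A. The sample size cannot be lowered. If $M\le N-2$, some $\boldsymbol v\ne\boldsymbol 0$ is orthogonal to the teacher and to all samples, and $\boldsymbol w^\star+\boldsymbol v$ is a further zero-loss minimum with $R=1$.

### 3.2 ONE INEQUALITY REPLACES TWO STAGES

The proof shows that a local minimum $\boldsymbol w$ with $R\ne0$ satisfies

$$
0\le L(\boldsymbol w)\le 4b\,\langle Z^2h^2\rangle+b^2\langle h^4\rangle\qquad\text{for every real }b.
$$

A small negative $b$ forces $\boldsymbol v=\boldsymbol 0$, and the same inequality then forces $R^2=1$.

The source proof stays in the quadrant of attainable values of $(R^2,s^2)$. Three of its steps disappear here.

1. **The path to the teacher and its lift to weight space.** We compare values of the polynomial directly.
2. **The extension of that path beyond its starting point, including on the boundary $s=0$.** Our variable $b$ rescales $\boldsymbol v$ itself, so the candidate always has $b=1$. It is an interior point even when $\boldsymbol v=\boldsymbol 0$.
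3. **The classification of zero-loss points from the paired interpolation equations.** Comparing with the teacher is the case $b=0$, which gives only $L(\boldsymbol w)=0$. Allowing $b<0$ identifies $\boldsymbol w$ at once.

### 3.3 STRICT SADDLES AND NOISY LABELS

The next two statements are proved in Appendix B. Proposition 1 does not depend on them.

**Corollary 2 (Strict saddles).** *Assume (3). At every stationary point of $L$ with $R\ne0$, other than $\pm\boldsymbol w^\star$, the Hessian has a negative eigenvalue.*

The source paper lists label noise as a direction for further work. Give both members of pair $\mu$ a label $y_\mu$ in place of $Z_\mu^2$, so that the loss becomes

$$
L_y(\boldsymbol w)=\tfrac12\Big\langle\big[(RZ+h)^2-y\big]^2+\big[(RZ-h)^2-y\big]^2\Big\rangle.
$$

**Proposition 3 (Confinement with noise).** *Assume (3), and let $y_\mu=(1+\varepsilon_\mu)Z_\mu^2$ with arbitrary $|\varepsilon_\mu|<\frac12$. Put $a_*=\langle yZ^2\rangle/\langle Z^4\rangle$. Then the local minima of $L_y$ with $R\ne0$ are exactly $\pm\sqrt{a_*}\,\boldsymbol w^\star$.*

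## 4 DISCUSSION

Confinement comes down to a sign. The loss grows quadratically under a transverse displacement from the teacher, so it grows linearly in the squared displacement, and its polynomial continuation takes negative values. A local minimum off both the teacher axis and the plane $R=0$ would make that continuation nonnegative everywhere.

The sharp sample size and Corollary 2 could also be obtained by adjusting the source proof. Proposition 3 lies outside that proof as written, since both of its stages rely on zero loss.

This note does not address the stability of minima within $R=0$. In particular, the threshold $\alpha_\infty\approx26.86$ of the source paper is computed there from dynamical mean-field theory under a replica-symmetric assumption. It is not stated there as a theorem, and it is not proved here.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

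## A PAIR AVERAGING AND PROOF OF CONFINEMENT

**Pair averaging.** The two normalized residuals of a pair are $(RZ\pm h)^2-Z^2=\big[(R^2-1)Z^2+h^2\big]\pm2RZh$. Averaging their squares gives

$$
L(R\boldsymbol w^\star+\boldsymbol v)=\Big\langle\big[(R^2-1)Z^2+h^2\big]^2+4R^2Z^2h^2\Big\rangle.\tag{4}
$$

**Proof of Proposition 1.** The points $\pm\boldsymbol w^\star$ are minima, since $L\ge0=L(\pm\boldsymbol w^\star)$. Conversely, let $\boldsymbol w=R\boldsymbol w^\star+\boldsymbol v$ be a local minimum with $R\neq0$. As $L$ is even, we may take $R>0$. By (4), the polynomial

$$
F(a,b)=\Big\langle\big[(a-1)Z^2+b\,h^2\big]^2+4ab\,Z^2h^2\Big\rangle
$$

equals $L(\sqrt a\,\boldsymbol w^\star+\sqrt b\,\boldsymbol v)$ for $a,b>0$, so it has a local minimum at $(R^2,1)$. Since $F$ has degree at most two, this minimum is global on all of $\mathbb R^2$. Hence

$$
0\le L(\boldsymbol w)=F(R^2,1)\le F(1,b)=4b\,\langle Z^2h^2\rangle+b^2\langle h^4\rangle\qquad\text{for every real }b.\tag{5}
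$$

The right side is negative for small $b<0$ unless $\langle Z^2h^2\rangle=0$. So $\langle Z^2h^2\rangle=0$, which by (3) gives $h_\mu=0$ for all $\mu$ and then $\boldsymbol v=\boldsymbol 0$. Now (5) reads $(R^2-1)^2\langle Z^4\rangle\le0$, so $R=1$. ∎

## B STRICT SADDLES AND LABEL NOISE

**Proof of Corollary 2.** Suppose that $\nabla L(\boldsymbol w)=\boldsymbol 0$ and $\nabla^2L(\boldsymbol w)\succeq0$, and take $R>0$ as before. Let $J$ be the Jacobian of $(a,b)\mapsto\sqrt a\,\boldsymbol w^\star+\sqrt b\,\boldsymbol v$ at $(R^2,1)$. At that point the chain rule gives $\nabla F=0$ and $\nabla^2F=J^\top\nabla^2L(\boldsymbol w)J\succeq0$. Since $F$ is quadratic, $(R^2,1)$ is a global minimum of $F$. Thus (5) holds, and $\boldsymbol w=\boldsymbol w^\star$ as in Appendix A. ∎

**Proof of Proposition 3.** The number $a_*$ is a weighted mean of the $1+\varepsilon_\mu$, so $a_*>\frac12$. Therefore

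$$
\delta:=\min_\mu\,(3a_*-1-\varepsilon_\mu)>0.
$$

Fix any $\boldsymbol v\perp\boldsymbol w^\star$. For $a,b\ge0$, pair averaging shows that $L_y(\pm\sqrt a\,\boldsymbol w^\star+\sqrt b\,\boldsymbol v)$ equals the polynomial

$$
F_y(a,b)=\big\langle(aZ^2+bh^2-y)^2+4ab\,Z^2h^2\big\rangle.
$$

Expanding about $(a_*,0)$ and using $\langle(a_*Z^2-y)Z^2\rangle=0$ gives

$$
F_y(a,b)=L_*+2Kb+Q(a-a_*,b),\tag{6}
$$

where $L_*=L_y(\pm\sqrt{a_*}\,\boldsymbol w^\star)$ and

$$
K=\big\langle(3a_*Z^2-y)h^2\big\rangle\ge\delta\langle Z^2h^2\rangle,\qquad Q(p,b)=p^2\langle Z^4\rangle+6pb\,\langle Z^2h^2\rangle+b^2\langle h^4\rangle.
$$

Suppose that $R\boldsymbol w^\star+\boldsymbol v$ is a local minimum with $R\ne0$. As in Appendix A, $(R^2,1)$ is a global minimum of $F_y$ on $\mathbb R^2$. In particular $F_y$ is bounded below, so its quadratic part $Q$ is nonnegative. By (6),

$$
0\ge F_y(R^2,1)-F_y(a_*,0)=2K+Q(R^2-a_*,1).
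$$

Both terms on the right are nonnegative, so both vanish. From $K=0$ and (3) we get $\boldsymbol v=\boldsymbol 0$. Then $Q(R^2-a_*,1)=(R^2-a_*)^2\langle Z^4\rangle=0$, so $R^2=a_*$.

Conversely, (6) gives, for every student,

$$
L_y(R\boldsymbol w^\star+\boldsymbol v)-L_*\ge\big[2\delta+6(R^2-a_*)\big]\langle Z^2h^2\rangle.
$$

The right side is nonnegative on the open set $R^2>a_*-\delta/3$, which contains $\pm\sqrt{a_*}\,\boldsymbol w^\star$. Both points are therefore local minima. ∎
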